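\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{From the Generated Distribution to the Network Weights in Score-Based Diffusion Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two diffusion models with close score networks generate close distributions. For arbitrary vector fields the converse is false, because many different drifts lead to the same final law. We ask whether this ambiguity survives among the finite networks supplied by universal approximation, namely softplus networks with one hidden layer and inputs $(x,t)$. We prove that, in every dimension $d\ge2$ and at every width, it almost never does. For Lebesgue-almost every network, the single distribution generated at time zero determines all the weights up to the order of the neurons, including the weights attached to the time input. The competing network may be any network of no greater width, and it may start from a different sub-Gaussian prior. For a common prior and bounded weights we deduce a reverse data processing inequality: the Kullback--Leibler (KL) divergence between the path measures is at most a constant, depending on the reference network, times the KL divergence between the outputs. In particular, the weights can be estimated from generated samples at the parametric rate. The proof continues the solution of the Fokker--Planck equation to the complex branch points of the softplus function and reads the weights from a logarithmic expansion there.
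\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

A score-based diffusion model produces a sample by running a stochastic differential equation (SDE) whose drift contains a neural network. A user of the model sees the endpoint of this process and nothing else. Most of the theory explains how properties of the network pass to the law of the endpoint. Much less is known about what that law says about the network.

Truong~\cite{Truong} obtains an approximation theorem for diffusion models from the networks
\begin{equation}\label{eq:net}
s_\theta(x,t)=\sum_{j=1}^N\alpha_j\,\sigma(u_j\cdot x+c_jt+b_j),
\qquad \sigma(y)=\log(1+e^y).
\end{equation}
The argument passes from the network $s_\theta$ to the path measure $Q_\theta$ by Girsanov's theorem, and from $Q_\theta$ to the generated distribution $\mu_\theta$ by data processing. The first passage is an identity. The second appears to lose almost everything, since a vector field in $d+1$ variables is replaced by one scalar function of $d$ variables.

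We ask how much is lost when the field is a finite network of the form \eqref{eq:net}. \emph{Does $\mu_\theta$ determine $\theta$?} The density of $\mu_\theta$ is smooth and has no closed form, and its value at each point depends on every neuron at every time. Nevertheless, the answer is yes for almost every $\theta$.

The argument has two stages.

In the first, we continue the generated density to complex values of $x$. The softplus function has a logarithmic branch point at $i\pi$. By moving far along the hyperplane of one neuron, we can reach its branch point without meeting those of the others. We prove that the density retains a trace of this singularity, whatever the prior. This identifies the width and the pairs $\pm(u_j,b_j)$ of \emph{every} network with nonzero, pairwise nonparallel neurons.

In the second, we expand the density at the branch point in terms $z^m(\log z)^k$. The expansion involves time derivatives of the density, which are not observed. We find three identities among its coefficients from which these derivatives are absent. They give, in turn, the component of $\alpha_j$ along $u_j$, the rest of $\alpha_j$, and the time weight $c_j$.

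The same identities apply to infinitesimal changes of the weights. Consequently, for almost every $\theta$ and every compact set $K$ of networks of the same width, there is a constant $C$ with
\[
\KL(\mu_\theta\|\mu_{\tilde\theta})
\le
\KL(Q_\theta\|Q_{\tilde\theta})
\le
C\,\KL(\mu_\theta\|\mu_{\tilde\theta})
\qquad\text{for all }\tilde\theta\in K.
\]
The middle term is a weighted squared $L^2$ distance between $s_\theta$ and $s_{\tilde\theta}$.

Khelifa, Turner and Venkataramanan~\cite{Khelifa} proved that no inequality like the second one holds over all error fields when $d\ge2$. Our theorem shows that a typical finite network cannot realize any of the invisible errors by changing its weights.

Section~2 reviews earlier work, and Sections~3 and~4 give the notation and the assumptions. Section~5 recovers the hidden layer, and Section~6 recovers the remaining weights. Section~7 states and proves the main theorem. Section~8 lists what is left open.

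\section{Related Work}

\paragraph{Score Error and Distribution Error.}
The SDE formulation of diffusion models is due to Song et al.~\cite{Song}. Bounds on the output error in terms of the score error appear in \cite{SongML,Chen}, and \cite{Truong} combines such a bound with universal approximation. Horvat and Pfister~\cite{Horvat} describe changes of the score field that leave all marginals fixed. The recent papers \cite{Khelifa,Dupuis} sharpen the upper bound, and \cite{Khelifa} contains the impossibility result quoted above.

\paragraph{Identifiability of Neural Networks.}
Sussmann~\cite{Sussmann}, Fefferman~\cite{Fefferman}, and Vla\v ci\'c and B\"olcskei~\cite{Vlacic} recover a network from the function that it computes. The idea of reading weights from complex singularities comes from \cite{Fefferman}. In our problem no value of the network is observed. The network is a coefficient of a parabolic equation, and we see one time slice of one solution.

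\paragraph{Identifiability of Drifts from Marginals.}
Guan et al.\ identify linear SDEs~\cite{GuanLinear} and gradient-flow SDEs~\cite{GuanGradient} from marginals at several times. In the gradient case, a nonstationary curve of marginals suffices, and three distinct marginals at random times suffice within a countable family with a common initial law. Schwank and Drton~\cite{Schwank} identify an autonomous drift from its stationary density when an acyclic dependence graph is given. The closest result for network drifts is that of Zweig et al.~\cite{Zweig}. They recover an autonomous, contractive network with $r$ hidden units and orthonormal weights from the stationary laws under order $r^2$ known interventions, in sufficiently high dimension and in the limit of vanishing noise.

\paragraph{Complex Continuation for Parabolic Equations.}
Deforming the contour in the heat kernel is a known way to continue solutions to complex domains. It is used in the study of reachable sets by Strohmaier and Waters~\cite{Strohmaier} and by Ervedoza and Tendani-Soler~\cite{Ervedoza}. We adapt this device to a domain whose boundary touches a singularity of the drift. We also use the heat polynomials of Rosenbloom and Widder~\cite{Widder}.

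\paragraph{Our Contribution.}
We identify a nonlinear, time-dependent, non-gradient drift from a single marginal. The noise level is fixed, the width is arbitrary, and no interventions or trajectories are used. The competing model need not share the initial law. To our knowledge, neither this identifiability statement nor the resulting reverse data processing inequality was known.

\section{Background}

\subsection{Reverse-Time Diffusion}

Fix a forward process $dX_t=f(X_t,t)\,dt+g(t)\,dW_t$ on $[0,T]$. A network $s_\theta$ and a prior $\nu$ define the sampler
\[
dX_t=\bigl(f(X_t,t)-g^2(t)s_\theta(X_t,t)\bigr)\,dt+g(t)\,d\bar W_t,
\qquad X_T\sim\nu,
\]
in which $t$ decreases from $T$ to $0$. We write $Q_{\theta,\nu}$ for its path measure and $\mu_{\theta,\nu}$ for the law of $X_0$. We omit $\nu$ when it is fixed. Under the assumptions of Section~4 the drifts are globally Lipschitz and the samplers have bounded second moments. For a common prior, Girsanov's theorem \cite[Chapter~7]{Liptser} and data processing then give
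\begin{equation}\label{eq:girsanov}
\KL(\mu_\theta\|\mu_{\tilde\theta})
\le\KL(Q_\theta\|Q_{\tilde\theta})
=\frac12\int_0^Tg^2(t)\,\E_{Q_\theta}\bigl|s_\theta(X_t,t)-s_{\tilde\theta}(X_t,t)\bigr|^2dt .
\end{equation}

\subsection{Softplus Networks}

The weights $\theta=(\alpha_j,u_j,c_j,b_j)_{j\le N}$ of \eqref{eq:net} range over $\Theta_N=\R^{N(2d+2)}$. The vectors $\alpha_j$ are the \emph{output weights}. We write $\dist(\theta,\tilde\theta)$ for the Euclidean distance minimized over reorderings of the neurons.

Throughout, $i=\sqrt{-1}$, and dot products of complex vectors are bilinear. The softplus function is holomorphic outside the two cuts $\{i\eta:\eta\in\R,\ |\eta|\ge\pi\}$, and
\begin{equation}\label{eq:sigma}
\sigma(-y)=\sigma(y)-y,
\qquad
|\sigma(y)|\le C\bigl(1+|y|+|\Re y|^{-1/2}\bigr).
\end{equation}
For $\Re y<0$ the bound follows from $1-e^{\Re y}\le|1+e^y|\le2$. The identity then gives it for $\Re y>0$.

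\subsection{Problem Formulation}

The \emph{exact problem} is whether $\mu_{\theta,\nu}=\mu_{\tilde\theta,\tilde\nu}$ forces $\tilde\theta$ to be a reordering of $\theta$. The \emph{approximate problem} is whether the inequality in \eqref{eq:girsanov} can be reversed up to a constant. In both problems the target distribution is itself generated by a network. We do not assume that either network is the exact score of any distribution.

\section{Assumptions}

The following two assumptions are in force from now on.

\begin{assumption}[Dimension and Schedule]\label{ass:schedule}
The dimension satisfies $d\ge2$. The forward drift is $f(x,t)=-\kappa(t)x$, where $\kappa,g\in C^\infty([0,T])$ and $g>0$.
\end{assumption}

This covers the usual variance-preserving and variance-exploding schedules. We extend $\kappa$ and $g$ smoothly to slightly negative times, so that $t=0$ is an interior time.

\begin{assumption}[Priors]\label{ass:prior}
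Every prior $\nu$ is sub-Gaussian: $\int e^{\epsilon|x|^2}d\nu<\infty$ for some $\epsilon>0$.
\end{assumption}

By Gr\"onwall's inequality, $\sup_t|X_t|$ is then sub-Gaussian. By parabolic regularity and the strong maximum principle, $X_t$ has a smooth positive density $q(x,t)$ for $t<T$. It satisfies
\begin{equation}\label{eq:fp}
\frac{2}{g^2}\,\partial_tq+\Delta q
=2\,\nabla\cdot\Bigl(\bigl(s_\theta+\tfrac{\kappa}{g^2}x\bigr)q\Bigr).
\end{equation}
Rescale a parabolic cylinder about $(x,t)$, of radius comparable to $(1+|x|)^{-1}$, to unit size. The rescaled coefficients and their derivatives are bounded uniformly in $x$. The interior estimate therefore gives
\begin{equation}\label{eq:tail}
q(x,t)\le C(1+|x|)^d\,\mathbb P\Bigl(\sup_{t'}|X_{t'}|\ge|x|-1\Bigr)\le C'e^{-|x|^2/C'},
\qquad 0\le t\le T/2 .
\end{equation}

Call a network \emph{simple} if all $\alpha_j$ and $u_j$ are nonzero and no two of the $u_j$ are parallel. Simple networks form an open subset of $\Theta_N$ of full measure, also when $N>d$. Some such condition is needed, because $\sigma(y)-\sigma(-y)=y$ represents every affine field in many ways. Two further examples show the limits of what can be proved.

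\begin{example}[An Invisible Rotation]\label{ex:rotation}
Let $\kappa=0$, and choose nonzero, pairwise nonparallel $u_j$ with $0$ in the interior of their convex hull. Put $U(x)=-\sum_j\int_{-\infty}^{u_j\cdot x+b_j}\sigma(y)\,dy$. The prior $\nu\propto e^{2U}$ is sub-Gaussian. For each antisymmetric matrix $J$, the weights $\alpha_j=-(I+J)u_j$ and $c_j=0$ define a simple network $s_\theta=(I+J)\nabla U$. The function $e^{2U}$ solves \eqref{eq:fp}, so all these networks generate $\nu$. Thus, for some priors, recovery of the output weights fails on an exceptional set of simple networks.
\end{example}

\begin{example}[A Moving Frame]\label{ex:frame}
Let $\kappa=0$, $g=1$ and $v\in\R^d$. The process $X_t+tv$ is the sampler of the field $s_\theta(x-tv,t)-v$, started from a translate of $\nu$. Its output is unchanged. The new field has time weights $c_j-u_j\cdot v$ and one additional, constant neuron. Thus, when the priors may differ, we cannot allow all competitors with $N+1$ neurons.
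\end{example}

\section{Generated Distribution to Hidden Layer}

In this section we show that each neuron of a simple network can be detected in the complex continuation of the generated density. We begin with the dependence of the density on the weights.

\begin{lemma}[Dependence on the Weights]\label{lem:smooth}
Fix $\nu$ and $N$. The map $\theta\mapsto\mu_\theta$ is smooth in total variation. Near each $\theta_0\in\Theta_N$, the density $q$ extends to complex output weights as a solution of \eqref{eq:fp} that is jointly smooth in $(x,t,\theta)$, for $t<T$, and holomorphic in the output weights.
\end{lemma}

\begin{proof}
Let $Y$ be the sampler of $\theta_0$, indexed by the increasing time $\varsigma=T-t$ and driven by a Brownian motion $W$. Put
\[
\delta_\varsigma=g(t)(s_\theta-s_{\theta_0})(Y_\varsigma,t),
\qquad
Z^\theta_\varsigma=\exp\Bigl(\int_0^\varsigma\delta\cdot dW-\frac12\int_0^\varsigma\delta\cdot\delta\Bigr).
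\]
The Cauchy--Schwarz inequality and the supermartingale property of real stochastic exponentials give
\[
\E|Z_\varsigma^\theta|^2\le\Bigl(\E\exp\Bigl(10\int_0^\varsigma|\delta|^2\Bigr)\Bigr)^{1/2}.
\]
Since $|\delta|\le C|\theta-\theta_0|(1+|Y|)$, the right side is bounded for $\theta$ near $\theta_0$. Each $\theta$-derivative of $\delta$ grows polynomially in $Y$. By the Burkholder--Davis--Gundy inequality, the exponent of $Z^\theta_\varsigma$ is smooth in $\theta$ with values in every $L^p$, $p<\infty$. By H\"older's inequality, $Z_\varsigma^\theta$ is smooth with values in $L^1$, uniformly in $\varsigma$. It is holomorphic in the output weights.

The measures $\varphi\mapsto\E[Z^\theta_\varsigma\varphi(Y_\varsigma)]$ inherit these properties in total variation. By It\^o's formula they solve \eqref{eq:fp} weakly. For real $\theta$, the exponential moment above gives Novikov's condition, so they are the marginals of the sampler. Each $\theta$-derivative of these measures solves \eqref{eq:fp} with a source formed from derivatives of lower order in $\theta$. Interior parabolic estimates now give joint smoothness, by induction on that order.
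\end{proof}

We next introduce coordinates that follow one neuron. A triple $(u,c,b)$ with $u\ne0$ is an \emph{adapted chart} for a network if
\[
s_\theta=\alpha\,\sigma(u\cdot x+ct+b)+s^0 ,
\]
where $\alpha$ may be zero and $s^0$ is the sum of an affine function of $(x,t)$, a smooth function of $t$, and neurons for which $u_l$ and $u$ are linearly independent. We call these the \emph{remaining neurons}. For a simple network, both $(u_j,c_j,b_j)$ and its negative are adapted, by \eqref{eq:sigma}.

Put $n=u/|u|$ and
\[
y=u\cdot x+ct+b,\qquad
w=|u|\bigl(x-(n\cdot x)n\bigr)\in u^\perp,\qquad
\tau=-\frac{|u|^2}{2}\int_0^tg^2 .
\]
The output is observed at $\tau=0$, and its past is $\tau<0$. We keep the letter $q$ for the same function written in the variables $\zeta=(y,w)$ and $\tau$. Equation \eqref{eq:fp} becomes
\begin{equation}\label{eq:chart}
\partial_\tau q=\Delta_\zeta q-\nabla_\zeta\cdot(Vq),
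\qquad
V=\frac2{|u|}\Bigl(s_\theta+\frac{\kappa}{g^2}x\Bigr)-\frac{2c}{|u|^2g^2}\,n .
\end{equation}
For $H\ge1$, let $R=2H+10$ and
\[
\Omega_H=\bigl\{y\in\mathbb C:\ |\Re y|<H,\ \ |\Im y|<\pi+\tfrac12|\Re y|\bigr\}.
\]
This domain contains every point $y_0+i\pi$ with $0<|y_0|<H$, and it has $i\pi$ on its boundary. Let $\cW_H$ be the set of $w$ such that, in the coordinates $\zeta$ at $t=0$, the point $(0,w)$ is at distance more than $R$ from each hyperplane $\{u_l\cdot x+b_l=0\}$ of a remaining neuron. It is the complement in $u^\perp$ of finitely many closed slabs of finite thickness. Since $d\ge2$, it is open and nonempty.

We sometimes let the weights and the chart depend smoothly on a finite-dimensional parameter $\lambda$, near a real network. The output weights may then be complex, as in Lemma~\ref{lem:smooth}, and $u^\perp$ is identified with $\R^{d-1}$ by a smooth orthonormal frame. A \emph{tangential derivative} is a derivative of any order, including zero, in $(w,\tau,\lambda)$.

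\begin{lemma}[Continuation to the Branch Point]\label{lem:cont}
Let $w_0\in\cW_H$. For $(w,\tau)$ near $(w_0,0)$ with $\tau\le0$, the function $q(\cdot,w,\tau)$ continues holomorphically to $\Omega_H$. The continuation is jointly smooth and solves \eqref{eq:chart}, and each of its tangential derivatives is bounded. For a fixed real network,
\begin{equation}\label{eq:decay}
\sup_{y\in\Omega_H}|q(y,w_0,0)|\longrightarrow0
\qquad\text{as }|w_0|\to\infty\text{ in }\cW_H .
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--3, constants do not depend on $w_0$.

\emph{Step 1: the domain.}
Let $B_\varrho$ be the real ball of radius $\varrho$ about $\zeta_0=(0,w_0)$. Put $\Lambda=C_0(1+|w_0|)$ and $\tau_0=R/\Lambda$. If $C_0\ge1$ is large, then $\tau\in[-\tau_0,0]$ corresponds to $t\le T/2$, and during this time the hyperplanes of the remaining neurons stay at distance at least $1/2$ from $B_{R-1}$. Giving $y$ an imaginary part does not change the real parts of the arguments of these neurons. Hence, for $(\Re y,w)\in B_{R-1}$, $|\Im y|\le R$ and $y$ outside the cuts, $V$ is holomorphic in $y$ and
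\begin{equation}\label{eq:V}
|V|\le C\bigl(\Lambda+|\Re y|^{-1/2}\bigr).
\end{equation}
At the real points of this region, $|V|\le C\Lambda$.

For real $\zeta$ and $\tau\in[-\tau_0,0]$, define
\[
h(\zeta,\tau)=\min\Bigl\{\pi+\tfrac12|y|,\ \ \tfrac12\bigl(R-2-|\zeta-\zeta_0|\bigr)_+,\ \ \Lambda(\tau+\tau_0)\Bigr\},
\]
and let $\mathcal D=\{(y+i\eta,w,\tau):|\eta|\le h(y,w,\tau)\}$. A \emph{slice} of $\mathcal D$ is obtained by fixing $(w,\tau)$. The slices with $|w-w_0|<1$ and $\tau\ge-\tau_0/2$ contain $\Omega_H$. Let $\mathcal X$ be the Banach space of bounded Borel functions on $\mathcal D$ that are continuous on each slice and holomorphic in its interior.

\emph{Step 2: the heat kernel.}
Let $\Gamma_\varsigma$ be the kernel of $e^{\varsigma\Delta}$. Consider a point $(y+i\eta,w,\tau)\in\mathcal D$ with $\eta\ge0$; the case $\eta\le0$ is symmetric. We convolve $\Gamma_\varsigma$ or $\nabla\Gamma_\varsigma$ with a member of $\mathcal X$ taken at time $\tau-\varsigma$, and evaluate at this point. For each $w'$, Cauchy's theorem moves the integral in $y'$ to the contour
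\[
y'+i\min\{\eta,\ h(y',w',\tau-\varsigma)\},\qquad y'\in\R .
\]
The function $h$ is $\frac12$-Lipschitz in space and $\Lambda$-Lipschitz in time. So on this contour the argument of the kernel has imaginary part at most $\frac12|\zeta-\zeta'|+\Lambda\varsigma$. The square of this quantity is at most $\frac12|\zeta-\zeta'|^2+2\Lambda^2\varsigma^2$. Therefore, on the contour,
\begin{equation}\label{eq:kernel}
|\Gamma_\varsigma|+\varsigma^{1/2}|\nabla\Gamma_\varsigma|
\le C\varsigma^{-d/2}\exp\Bigl(-\frac{|\zeta-\zeta'|^2}{16\varsigma}+\Lambda^2\varsigma\Bigr).
\end{equation}
The deformation remains valid when the integrand is multiplied by $V$. Indeed, the only singularities of $V$ on a slice are logarithmic ones at the boundary points $\pm i\pi$.

\emph{Step 3: a fixed point.}
Choose cutoffs $\chi,\chi_1\in C_c^\infty(B_{R-1})$ with $\chi=1$ on $B_{R-2}$ and $\chi_1=1$ on the support of $\chi$. On $\mathcal D$ we regard them as functions of $(\Re y,w)$. On real space, $v=\chi q$ satisfies
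\begin{equation}\label{eq:cut}
\partial_\tau v-\Delta v+\nabla\cdot(\chi_1Vv)=G_0+\nabla\cdot G_1,
\end{equation}
where $G_0=q(\Delta\chi+V\cdot\nabla\chi)$ and $G_1=-2q\nabla\chi$. These two functions vanish on $B_{R-2}$, so their extensions by zero belong to $\mathcal X$. Duhamel's formula reads $v=v_*-\mathcal Kv$, where $v_*$ collects the contributions of $v(\cdot,-\tau_0)$, $G_0$ and $G_1$, and
\[
\mathcal Kv(\tau)=\int_0^{\tau+\tau_0}\nabla\cdot e^{\varsigma\Delta}\bigl(\chi_1Vv\bigr)(\tau-\varsigma)\,d\varsigma .
\]
If the time integrals are restricted to $\varsigma\ge\epsilon$, they are entire in $y$. By \eqref{eq:V} and \eqref{eq:kernel} they converge uniformly on $\mathcal D$ as $\epsilon\to0$, for every input in $\mathcal X$. Thus $v_*\in\mathcal X$ and $\mathcal K\mathcal X\subset\mathcal X$.

Give $\mathcal X$ the equivalent norm $\sup e^{-C_1\Lambda^2(\tau+\tau_0)}|v|$. For a large constant $C_1$, the same bounds give
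\[
\|\mathcal K\|\le C\int_0^\infty e^{-(C_1-1)\Lambda^2\varsigma}\bigl(\Lambda\varsigma^{-1/2}+\varsigma^{-3/4}\bigr)\,d\varsigma\le\frac12,
\qquad
\|v_*\|\le C\sup_{B_R\times[-\tau_0,0]}|q| .
\]
So the integral equation has a solution in $\mathcal X$. The contraction estimate also holds for bounded functions on real space, so this solution restricts to $\chi q$. This is the required continuation, and
\[
\sup_{y\in\Omega_H}|q(y,w_0,0)|\le Ce^{C_1R\Lambda}\sup_{B_R\times[-\tau_0,0]}|q| .
\]
Since $\Lambda$ is linear in $|w_0|$, the bound \eqref{eq:tail} implies \eqref{eq:decay}.

\emph{Step 4: derivatives.}
Apply a tangential derivative $D$ to \eqref{eq:cut} on real space. Tangential derivatives do not act on $\sigma(y)$, so those of $V$ still obey \eqref{eq:V}, with other constants. Hence $Dv$ solves an equation of the same form, with additional sources $\nabla\cdot(D'(\chi_1V)\,D''v)$ in which $D''$ has lower order than $D$. By induction and Step~3, each $Dv$ extends to a member of $\mathcal X$.

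These extensions are jointly continuous over $\Omega_H$, by Vitali's theorem. The fundamental theorem of calculus in each tangential variable holds for real $y$, and so for all $y\in\Omega_H$ by the identity theorem. Thus the extension of $Dq$ is $D$ applied to the extension of $q$. Joint smoothness follows, and \eqref{eq:chart} persists by the identity theorem.
\end{proof}

We now take $w\in\cW_1$ and approach the branch point from below. Put
\[
z=y-i\pi=-i\rho\quad(0<\rho\le1),\qquad \ell=\log(-z)=\log\rho+\frac{i\pi}2 .
\]
Then $\sigma(y)-\ell=\log\bigl((e^z-1)/z\bigr)$ is holomorphic for $|z|<2\pi$ and vanishes at $z=0$. Decompose vectors along $n$ and $u^\perp$, and write
\[
\frac{2\alpha}{|u|}=(a,\omega),\qquad V=(a\ell+\beta,\ \omega\ell+\gamma).
\]
The functions $\beta$ and $\gamma$ are holomorphic in $z$ near the closed unit disc and smooth in the other variables. Define $r$ and $F$ by
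\begin{equation}\label{eq:gauge}
q=e^{a(z\ell-z)}\,r,\qquad F=r_z-\beta r .
\end{equation}
Substitution in \eqref{eq:chart} gives the system
\begin{equation}\label{eq:system}
r_z=F+\beta r,
\qquad
F_z=\ell\,(\omega\cdot\nabla_wr-aF)+r_\tau-\Delta_wr+\nabla_w\cdot(\gamma r).
\end{equation}

\begin{lemma}[Logarithmic Expansion]\label{lem:exp}
As $\rho\to0$, there are asymptotic expansions
\[
r\sim r_{00}+\sum_{0\le k<m}r_{mk}\,z^m\ell^k,
\qquad
F\sim\sum_{0\le k\le m}F_{mk}\,z^m\ell^k,
\qquad
r_z\sim\sum_{0\le k\le m}e_{mk}\,z^m\ell^k .
\]
The coefficients are unique, smooth in $(w,\tau,\lambda)$, and real-analytic in the output weights. Tangential derivatives may be taken term by term, and the series solve \eqref{eq:system} formally.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cont}, every tangential derivative of $r$ is bounded on $0<\rho\le1$. The second equation of \eqref{eq:system} is then a linear differential equation for $F$ whose coefficient and source are $O(|\ell|)$, which is integrable. Gr\"onwall's inequality, started at $\rho=1$, bounds $F$. By induction it bounds every tangential derivative of $F$. Hence $r$ and $F$ converge as $\rho\to0$, uniformly together with all tangential derivatives, and their limits are smooth.

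Now integrate \eqref{eq:system} from $z=0$. Suppose that $r$, $F$ and their tangential derivatives have the stated expansions up to an error $O(\rho^m|\ell|^m)$. This holds for $m=0$. One integration then gives the expansions up to $O(\rho^{m+1}|\ell|^{m+1})$. A primitive of $z^m\ell^k$ is $z^{m+1}$ times a polynomial of degree $k$ in $\ell$, which gives the stated ranges of $k$. The first equation of \eqref{eq:system} gives the expansion of $r_z$.

The coefficients are unique because the functions $z^m\ell^k$ form an asymptotic scale. Finally, the Cauchy--Riemann equations in the output weights hold for real $y$ by Lemma~\ref{lem:smooth}. They pass to $\Omega_1$ by the identity theorem, and then to the coefficients.
\end{proof}

The first coefficients of the expansion might vanish at the one time that we observe. The next lemma shows that the neuron is detected even then.

\begin{lemma}[Detection of a Neuron]\label{lem:visible}
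Consider an adapted chart with $\alpha\ne0$, and let $\cW\subset\cW_1$ be the complement of finitely many closed slabs. There is no disc $\mathbb D$ centred at $i\pi$ such that $q(\cdot,w,0)$ continues holomorphically from the segment $i[0,\pi)$ to $\mathbb D$ for all $w\in\cW$, with $\sup_{\mathbb D}|q(\cdot,w,0)|\to0$ as $|w|\to\infty$ in $\cW$.
\end{lemma}

\begin{proof}
Suppose that such a disc exists. Choose a nonempty open set $\mathcal U\subset\cW$ with $\mathcal U+[0,\infty)\omega\subset\mathcal U$. For example, take a small ball in $\cW$ and form the union of its translates by all sufficiently large multiples of $\omega$. For $w\in\mathcal U$, the expansion of $q$ at $\tau=0$ is a Taylor series. It contains no logarithms. It is nonzero, because $q$ is positive for real $y$.

Replace each $r_{mk}$ by its formal Taylor series at $\tau=0$. Give $z^m\ell^k\tau^p$ the degree $m+2p$, and let $r^{(M)}$ be the part of $r$ of degree $M$. Let $M$ be the least degree for which $r^{(M)}$ does not vanish identically on $\mathcal U$. With $\cH=\partial_\tau-\partial_z^2$, the system \eqref{eq:system} gives
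\begin{equation}\label{eq:formal}
\cH r=(a\ell-\beta)r_z-\ell\,(\omega\cdot\nabla_wr+a\beta r)+\Delta_wr-\beta_zr-\nabla_w\cdot(\gamma r).
\end{equation}
The operator $\cH$ lowers the degree by two. The first term on the right lowers it by at most one, and the other terms do not lower it.

We need two algebraic facts. First, $\cH$ is injective on polynomials in $(z,\tau)$ divisible by $z^2$, as one sees from the lowest power of $z$. In each homogeneous part of $r$, the coefficient of $\ell^k$ is divisible by $z^2$ when $k\ge1$. So if $P\ell^k$ is the term with the highest power of $\ell$ and $k\ge1$, then after applying $\cH$ the highest such term is $(\cH P)\ell^k\ne0$.

Second, let $v_m(z,\tau)$ be the heat polynomial defined by $\cH v_m=0$ and $v_m(z,0)=z^m$. It has the parity of $m$ in $z$, and $\partial_zv_{m+1}=(m+1)v_m$. Put
\[
P_m=zv_m-\epsilon_mv_{m+1},
\qquad
\epsilon_m=\begin{cases}1/(m+1),&m\text{ even},\\0,&m\text{ odd}.\end{cases}
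\]
Then $P_m$ is divisible by $z^2$, and
\[
\cH P_m=-2\,\partial_zv_m,\qquad P_m(z,0)=(1-\epsilon_m)z^{m+1}.
\]

In degree $M-2$, equation \eqref{eq:formal} says that $\cH r^{(M)}=0$. By the first fact, $r^{(M)}$ contains no logarithms. Hence $r^{(M)}=\psi(w)v_M$, where $\psi\not\equiv0$ on $\mathcal U$.

In degree $M-1$, the right side of \eqref{eq:formal} is affine in $\ell$, and the coefficient of $\ell$ is $a\psi\,\partial_zv_M$. So $r^{(M+1)}$ is affine in $\ell$, with coefficient $-\frac12a\psi P_M$. By \eqref{eq:gauge}, the coefficient of $z^{M+1}\ell$ in $q$ at $\tau=0$ is
\[
a\psi-\tfrac12a\psi(1-\epsilon_M)=\tfrac12(1+\epsilon_M)\,a\psi .
\]
It must vanish, so $a=0$. Consequently $q=r$, the part $r^{(M+1)}$ contains no logarithms, and $\omega\ne0$.

In degree $M$, the right side of \eqref{eq:formal} is now affine in $\ell$, with coefficient $-(\omega\cdot\nabla\psi)v_M$. So the coefficient of $\ell$ in $r^{(M+2)}$ is
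\[
\frac{\omega\cdot\nabla\psi}{2(M+1)}\,P_{M+1}.
\]
It must vanish at $\tau=0$. Since $\epsilon_{M+1}<1$, we get $\omega\cdot\nabla\psi=0$ on $\mathcal U$. Thus $\psi$ is constant along each half-line $w+[0,\infty)\omega$ with $w\in\mathcal U$.

On the other hand, $\psi(w)$ is the $M$th Taylor coefficient of $q(\cdot,w,0)$ at $i\pi$. By Cauchy's estimate it tends to zero along these half-lines. So $\psi\equiv0$ on $\mathcal U$, a contradiction.
\end{proof}

\begin{proposition}[Recovery of the Hidden Layer]\label{prop:hidden}
Let $\theta\in\Theta_N$ be simple. Let $\tilde\theta$ be a network with at most $N$ neurons, or a simple network of any width. If $\mu_{\theta,\nu}=\mu_{\tilde\theta,\tilde\nu}$, then $\tilde\theta$ is simple and has $N$ neurons. After a reordering,
\[
\boxed{(\tilde u_j,\tilde b_j)=\pm(u_j,b_j)\qquad\text{for }j=1,\dots,N.}
\]
\end{proposition}

\begin{remark}
Proposition~\ref{prop:hidden} holds for every simple network and every pair of priors. In particular, the output of a simple network is never the output of a narrower one. Lemma~\ref{lem:visible} also shows that it is never a finite Gaussian mixture.
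\end{remark}

\begin{proof}
We claim that if $(\varrho u_j,\tilde c,\tilde b)$ is adapted to $\tilde\theta$ and $0<\varrho\le1$, then $\varrho=1$ and $\tilde b=b_j$. At $t=0$ this chart is related to the chart $(u_j,c_j,b_j)$ of $\theta$ by
\[
\tilde y=\varrho(y-b_j)+\tilde b,\qquad \tilde w=\varrho w .
\]
If the claim fails, the image of the closed segment $y\in i[0,\pi]$ lies in $\Omega_H$ for some $H$. Apply Lemma~\ref{lem:cont} to the model $(\tilde\theta,\tilde\nu)$. It continues the common density along this segment to a fixed disc about $y=i\pi$, for all $w$ outside finitely many slabs, with the decay \eqref{eq:decay}. This contradicts Lemma~\ref{lem:visible} for $(\theta,\nu)$, and the claim follows.

For each $j$, some neuron of $\tilde\theta$ has a nonzero output weight and has $\tilde u_l$ equal to a nonzero multiple of $u_j$. Otherwise $(u_j/2,0,0)$ would be adapted to $\tilde\theta$, with $\alpha=0$, against the claim. Different $j$ require different neurons. So if $\tilde\theta$ has at most $N$ neurons, it is simple.

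We may therefore exchange the roles of the two networks. They have the same width, and after a reordering $\tilde u_j$ is parallel to $u_j$. For a given $j$, assume by symmetry that $|\tilde u_j|\le|u_j|$. The claim, applied to one of the two charts $\pm(\tilde u_j,\tilde c_j,\tilde b_j)$, finishes the proof.
\end{proof}

\section{Hidden Layer to All Weights}

It remains to find the output weights, the time weights and the signs. In this section all coefficients are evaluated at $\tau=0$ and regarded as functions of $w\in\cW_1$. Put
\[
A=r_{00},\qquad \Phi=e_{11},\qquad \beta_0=\beta|_{z=0},
\]
and let $q_{11}$ be the coefficient of $z\ell$ in $q$. Once the chart is known, the generated density determines $A$, which is its limit at the branch point, and it determines $q_{11}$. Once $a$ is also known, the density determines $r$ by \eqref{eq:gauge}, and hence every $e_{mk}$.

\begin{lemma}[Reconstruction Identities]\label{lem:identities}
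In every adapted chart,
\begin{align}
aA&=q_{11},\label{eq:R1}\\
\omega\cdot\nabla\Phi&=6e_{32}+6e_{33}+2a\,e_{21},\label{eq:R2}\\
a\beta_0A&=\Phi-\omega\cdot\nabla A+a\,e_{00}.\label{eq:R3}
\end{align}
\end{lemma}

\begin{proof}
The expansion of $r$ has no term $z\ell$, so \eqref{eq:gauge} gives \eqref{eq:R1}. Since $r_{mk}=0$ whenever $k\ge\max(m,1)$, the first equation of \eqref{eq:system} gives
\begin{gather*}
e_{00}=F_{00}+\beta_0A,\qquad
\Phi=F_{11}=2r_{21},\qquad
F_{22}=3r_{32},\\
e_{21}=F_{21}+\beta_0r_{21},\qquad
e_{32}=F_{32}+\beta_0r_{32},\qquad
e_{33}=F_{33}.
\end{gather*}
In the second equation of \eqref{eq:system}, compare the coefficients of $\ell$, $z\ell^2$ and $z^2\ell^2$. The terms $r_\tau-\Delta_wr+\nabla_w\cdot(\gamma r)$ contribute to none of them. We obtain
\[
\Phi=\omega\cdot\nabla A-aF_{00},
\qquad
2F_{22}=-a\Phi,
\qquad
3F_{32}+3F_{33}+aF_{21}=\omega\cdot\nabla r_{21}.
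\]
The first relation is \eqref{eq:R3}. The second shows that
\[
3r_{32}+ar_{21}=-\tfrac12a\Phi+\tfrac12a\Phi=0 .
\]
The unknown function $\beta_0$ therefore cancels in the combination
\[
3e_{32}+3e_{33}+ae_{21}
=3F_{32}+3F_{33}+aF_{21}+\beta_0(3r_{32}+ar_{21})
=\tfrac12\,\omega\cdot\nabla\Phi .
\]
This is \eqref{eq:R2}.
\end{proof}

For a simple network, a subscript $j$ refers to the chart $(u_j,c_j,b_j)$. Fix a prior $\nu$, and let $\cG_\nu$ be the set of simple $\theta\in\Theta_N$ with the following properties.

\begin{enumerate}
\item[(G1)] For each $j$, we have $a_j\ne0$ and $A_j\not\equiv0$.
\item[(G2)] For each $j$, there are $d-1$ points at which the values of $\nabla\Phi_j$ are linearly independent over $\mathbb C$.
\item[(G3)] For each nonempty $S\subset\{1,\dots,N\}$, we have $\sum_{l\in S}(\alpha_l\cdot u_1)u_l\ne0$.
\end{enumerate}

\begin{lemma}[Genericity]\label{lem:generic}
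The set $\cG_\nu$ is open and has full Lebesgue measure in $\Theta_N$.
\end{lemma}

\begin{proof}
Each condition is witnessed by finitely many nonzero numbers, and these depend continuously on $\theta$ by Lemma~\ref{lem:exp}. So $\cG_\nu$ is open.

Fix nonzero, pairwise nonparallel $u_j$ and arbitrary $c_j$. When all output weights vanish, the output is a dilation of $\nu$ convolved with an isotropic Gaussian. Its density $q^0$ is entire, is integrable on each real affine hyperplane, and satisfies $|q^0(x+i\eta)|\le e^{C|\eta|^2}q^0(x)$. In this case $A_j$ is the restriction to $\cW_1$ of
\[
A^0_j(w)=q^0\Bigl(\frac{(i\pi-b_j)n_j+w}{|u_j|}\Bigr),
\]
which is analytic and integrable on $u_j^\perp$. The value $A_j^0(0)$ is a nonzero entire function of $b_j$. Fix each $b_j$ outside its discrete set of zeros. By Fubini's theorem, it suffices to prove (G1)--(G3) for almost every $(\alpha_1,\dots,\alpha_N)\in\R^{dN}$.

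The conditions $a_j\ne0$ and (G3) exclude finitely many proper subspaces. Choose $w\in\cW_1$ with $A_j^0(w)\ne0$. Then $A_j(w)$ is a real-analytic function on $\R^{dN}$ that is nonzero at the origin, and hence nonzero almost everywhere. This proves (G1).

For (G2), fix a nonzero $\omega_*\in u_j^\perp$. The values of $\nabla(\omega_*\cdot\nabla A_j^0)$ on $\cW_1$ span $\mathbb C^{d-1}$. Otherwise $(\xi\cdot\nabla)(\omega_*\cdot\nabla)A_j^0$ would vanish on $\cW_1$, and so everywhere, for some complex $\xi\ne0$. The Fourier transform of $A_j^0$, which is continuous, would then vanish outside the zero set of a nonzero polynomial. This would give $A_j^0\equiv0$.

Choose $w_1,\dots,w_{d-1}\in\cW_1$ at which these values are independent. Take $(a_j,\omega_j)=(0,\epsilon\omega_*)$, and let the other output weights vanish. By \eqref{eq:R3}, $\Phi_j=\epsilon\,\omega_*\cdot\nabla A_j$. Hence
\[
\det\bigl[\nabla\Phi_j(w_1),\dots,\nabla\Phi_j(w_{d-1})\bigr]=\epsilon^{d-1}\bigl(D_*+o(1)\bigr)
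\qquad\text{as }\epsilon\to0,
\]
with $D_*\ne0$. This determinant is real-analytic on $\R^{dN}$ and not identically zero. It is therefore nonzero almost everywhere.
\end{proof}

\begin{proposition}[Recovery of All Weights]\label{prop:all}
Let $\theta\in\cG_\nu$.
\begin{enumerate}
\item If $\tilde\theta$ has at most $N$ neurons or is simple, then for every prior $\tilde\nu$,
\[
\boxed{\mu_{\tilde\theta,\tilde\nu}=\mu_{\theta,\nu}\quad\Longrightarrow\quad\tilde\theta\text{ is a reordering of }\theta.}
\]
\item The differential of the map $\tilde\theta\mapsto\mu_{\tilde\theta,\nu}$ on $\Theta_N$ is injective at $\theta$.
\end{enumerate}
\end{proposition}

\begin{remark}
For a Gaussian prior, $q^0$ has no complex zeros. The proof of Lemma~\ref{lem:generic} then applies to every hidden layer with nonzero, pairwise nonparallel $u_j$, and only the output weights need to be generic.
\end{remark}

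\begin{proof}
Both parts use the following observation. Let $\xi\in\R^d$ and $\xi_0\in\R$, and suppose that $\xi\cdot x+\xi_0$ vanishes at the points
\begin{equation}\label{eq:points}
x=\frac{(i\pi-b_j)n_j+w}{|u_j|},\qquad w\in\cW_1,\quad A_j(w)\ne0 .
\end{equation}
Then $\xi=0$ and $\xi_0=0$. Indeed, by (G1) these $w$ form a nonempty open set, so $\xi$ is parallel to $n_j$. Taking imaginary parts gives $\xi\cdot n_j=0$.

\emph{Part 1.}
Reorder $\tilde\theta$ as in Proposition~\ref{prop:hidden}, and let $S$ be the set of indices with a minus sign. By \eqref{eq:sigma},
\[
s_{\tilde\theta}=\sum_{j=1}^N\tilde\alpha_j\,\sigma(\hat y_j)-\sum_{l\in S}\tilde\alpha_l\,\hat y_l,
\qquad
\hat y_j=u_j\cdot x+\hat c_jt+b_j,
\]
where $\hat c_j=-\tilde c_j$ for $j\in S$ and $\hat c_j=\tilde c_j$ otherwise. The chart $(u_j,\hat c_j,b_j)$ is adapted to $\tilde\theta$. At $t=0$ it has the same coordinates and the same set $\cW_1$ as the $j$th chart of $\theta$. The two models therefore give the same function $q(y,w,0)$.

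By \eqref{eq:R1} and (G1), $\tilde a_j=a_j$. So the two models have the same coefficients $e_{mk}$. By \eqref{eq:R2}, $(\tilde\omega_j-\omega_j)\cdot\nabla\Phi_j=0$, and (G2) gives $\tilde\omega_j=\omega_j$. Thus $\tilde\alpha_j=\alpha_j$ for all $j$.

By \eqref{eq:R3}, the two functions $\beta_0$ now agree wherever $A_j\ne0$. By the formula for $V$ in \eqref{eq:chart}, this says that
\[
\sum_{l\in S}(\alpha_l\cdot u_j)(u_l\cdot x+b_l)+\frac{\hat c_j-c_j}{g^2(0)}=0
\]
at the points \eqref{eq:points}. For $j=1$, the observation above and (G3) force $S=\varnothing$. The same equation then gives $\tilde c_j=c_j$ for every $j$.

\emph{Part 2.}
Consider the networks $\theta+\lambda\dot\theta$, and let a dot denote $\partial_\lambda$ at $\lambda=0$. Suppose that the derivative of the generated density vanishes at every fixed $x$. In the $j$th chart, which moves with $\lambda$, the chain rule gives
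\[
\dot q+(\dot u_j\cdot x+\dot b_j)\,q_y+\dot w\cdot\nabla_wq=0\qquad\text{at }\tau=0 .
\]
Here $x$ and $\dot w$ are affine functions of $(y,w)$, so the identity continues to $y\in\Omega_1$. As $z\to0$, the functions $\dot q$ and $\nabla_wq$ remain bounded by Lemma~\ref{lem:cont}. In contrast, $q_y=a_jA_j\ell+O(1)$ by \eqref{eq:gauge} and Lemma~\ref{lem:exp}. Hence $\dot u_j\cdot x+\dot b_j$ vanishes at the points \eqref{eq:points}. It follows that $\dot u_j=0$ and $\dot b_j=0$ for all $j$.

The coordinates at $t=0$ can thus be taken independent of $\lambda$, and $\dot q(y,w,0)=0$. We differentiate the reconstruction identities, as Lemma~\ref{lem:exp} permits. From \eqref{eq:R1} we get $\dot a_j=0$, so all $\dot e_{mk}$ vanish. From \eqref{eq:R2} and (G2) we get $\dot\omega_j=0$. Thus all $\dot\alpha_j$ vanish. Finally, \eqref{eq:R3} gives
\[
0=\dot\beta_0=-\frac{2\dot c_j}{|u_j|^2g^2(0)}
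\]
wherever $A_j\ne0$. Hence $\dot\theta=0$.
\end{proof}

\section{From Distribution Approximation to Network Approximation}

We now collect the exact statement and its quantitative consequences.

\begin{theorem}[The Output Determines the Network]\label{thm:main}
Suppose that Assumptions~\ref{ass:schedule} and~\ref{ass:prior} hold. Fix a width $N\ge1$ and a prior $\nu$. Every $\theta$ in the open set $\cG_\nu\subset\Theta_N$, which has full Lebesgue measure, has the following properties.
\begin{enumerate}
\item Let $\tilde\theta$ be any network with at most $N$ neurons, or a simple network of any width. If $\tilde\theta$ generates $\mu_{\theta,\nu}$ from some prior, then $\tilde\theta$ is a reordering of $\theta$.

\item For every compact $K\subset\Theta_N$ there is a constant $C$, depending on $\theta$, $K$, $\nu$ and the schedule, such that for all $\tilde\theta\in K$, with the common prior $\nu$,
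\[
\dist(\theta,\tilde\theta)^2\le C\,\KL(\mu_\theta\|\mu_{\tilde\theta})
\]
and
\[
\boxed{
\KL(\mu_\theta\|\mu_{\tilde\theta})
\le\KL(Q_\theta\|Q_{\tilde\theta})
\le C\,\KL(\mu_\theta\|\mu_{\tilde\theta}).
}
\]

\item Suppose that $\theta\in K$. There is an estimator $\hat\theta_m$, which uses only $K$, $\nu$, the schedule and $m$ independent samples from $\mu_\theta$, such that
\[
\E\,\dist(\theta,\hat\theta_m)^2\le C/m .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation and Comparison with Existing Work]
The bound in \cite{Truong} makes score approximation sufficient for distribution approximation. When the target is generated by a typical network, Part~2 shows that approximating that network is also necessary, among networks of the same width with bounded weights. In this setting the data processing step loses at most a constant factor, so the Girsanov bound has the correct order in every direction of weight space. This is consistent with \cite{Khelifa}, where the error ranges over general vector fields.

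The output at $t=0$ thus determines the drift at every noise level, including its solenoidal part. Example~\ref{ex:rotation} shows that the exceptional set cannot be dropped for all priors, even among simple networks. Example~\ref{ex:frame} shows that ``at most $N$'' in Part~1 cannot be replaced by ``at most $N+1$''.
\end{remark}

\begin{proof}
Lemma~\ref{lem:generic} and Proposition~\ref{prop:all} give Part~1.

Let $\Psi(\tilde\theta)$ be the characteristic function of $\mu_{\tilde\theta}$, regarded as an element of $L^2(\mathcal N(0,I_d))$. By Lemma~\ref{lem:smooth}, $\Psi$ is continuously differentiable. By Proposition~\ref{prop:all}, its differential is injective at $\theta$, and hence at each reordering of $\theta$. So in a neighbourhood of these finitely many points,
\begin{equation}\label{eq:lower}
\dist(\theta,\tilde\theta)\le C\,\|\Psi(\tilde\theta)-\Psi(\theta)\| .
\end{equation}
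On the rest of $K$, which is compact, the norm on the right is continuous and is positive by Part~1. After enlarging $C$, the inequality \eqref{eq:lower} therefore holds on all of $K$.

Pinsker's inequality gives
\[
\|\Psi(\tilde\theta)-\Psi(\theta)\|^2\le\|\mu_{\tilde\theta}-\mu_\theta\|_{L^1}^2\le2\,\KL(\mu_\theta\|\mu_{\tilde\theta}).
\]
Together with \eqref{eq:lower}, this proves the first assertion of Part~2. For $\tilde\theta\in K$ we also have
\[
|s_\theta(x,t)-s_{\tilde\theta}(x,t)|\le C(1+|x|)\dist(\theta,\tilde\theta).
\]
By \eqref{eq:girsanov}, $\KL(Q_\theta\|Q_{\tilde\theta})\le C\dist(\theta,\tilde\theta)^2$, and the boxed inequalities follow.

For Part~3 we use the classical minimum-distance method. Let $\hat\Psi_m$ be the empirical characteristic function, so that $\E\|\hat\Psi_m-\Psi(\theta)\|^2\le1/m$. Let $\hat\theta_m$ be a measurable minimizer of $\|\Psi(\cdot)-\hat\Psi_m\|$ over $K$. Then
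\[
\|\Psi(\hat\theta_m)-\Psi(\theta)\|\le2\,\|\hat\Psi_m-\Psi(\theta)\|,
\]
and \eqref{eq:lower} gives the stated bound.
\end{proof}

\section{Extensions and Future Directions}

\subsection{The Size of the Constant}

The constant in Theorem~\ref{thm:main} comes from compactness, and we do not estimate its dependence on $N$ or $d$. It cannot be uniform in $\theta$ for all priors, by Example~\ref{ex:rotation} and the density of $\cG_\nu$. Nor do we claim that the estimator is computationally efficient. It is open whether polynomially many samples suffice for random weights.

\subsection{Parallel Neurons and Dimension One}

We isolate a neuron by moving along its hyperplane until the others are far away. This is impossible for parallel neurons, and in dimension one all neurons are parallel. We do not know whether a typical network is determined among all finite networks when the prior is fixed. The obstruction in Example~\ref{ex:frame} changes the prior, so it does not apply to that question.

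\subsection{Other Activations and Deeper Networks}

Lemma~\ref{lem:cont} uses the integrability of the logarithmic singularity of softplus. The sigmoid and SiLU activations have poles, and GELU is entire, so each needs a different local analysis. In deeper networks the singular sets are curved, which would add geometric terms to the reconstruction identities.

\end{document}
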